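\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\bf\large On the Validity of Instruments in Mixed Frequency\\ Specification Tests: A Short Proof}

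\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Durbin-Wu-Hausman test of time averaging against mixed data sampling (MIDAS) needs instruments. Liu and Rho proposed two, and showed by a long calculation in four cases that their covariance with the regression error is $O(m^{-1})$, where $m$ is the frequency ratio. In this paper, we prove that rate in a few lines by projecting the instrument instead of the response. The proof needs no extra assumption, has no cases, and gives one explicit bound for all weighted averages of the regressor. Their theorem also asserts several regularity conditions, some of which are false as printed. We give counterexamples and prove the corrected statements.

\noindent\textit{key words}: MIDAS regression; time averaging; instrument validity; linear projection; frequency ratio.
\end{abstract}

\section{Introduction}

Economic variables are often explained by regressors that are recorded more frequently than they are. The regressor must then be aggregated. Time averaging fixes the aggregation weights beforehand, whereas the mixed data sampling (MIDAS) model of \citet{GSV} estimates them within a parametric family. The latter is more flexible but leads to nonlinear estimation, so one would like to test whether it is needed.

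Several such tests are available. \citet{AGK} treated misspecified weights as an omitted variable and applied a Durbin-Wu-Hausman (DWH) test. \citet{Miller} developed variable addition tests, and \citet{GR} gave a self-normalized version. Building on Miller's weights, \citet{LR} (LR, hereafter) chose two instruments for the DWH test. Their main theorem, Theorem 2 of that paper, says that these are valid under the null and that their covariance with the error is of the order of the reciprocal frequency ratio under the alternative.

The proof in LR is the only one we know. It inverts a moment matrix to find the error, and then estimates the resulting sums over several pages, separately for two kinds of regressor and two kinds of time averaging.

In this paper, we replace that calculation with one identity and two standard matrix inequalities. The idea, familiar from the Frisch-Waugh-Lovell theorem, is to move the projection from the response to the instrument. The residual of the instrument has coefficients of bounded total size, while every MIDAS weight is small, and the rate follows. It is obtained under the assumptions of LR with nothing added.

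The theorem of LR also lists laws of large numbers, central limit theorems and rank conditions, which receive little argument there. This list cannot be proved as printed: it needs conditions on the innovations and, in general, a constant among the instruments. Section \ref{main} states the rate and the corrected list. Section \ref{examples} gives the counterexamples that call for the corrections. Appendix \ref{A} contains the proof that replaces the calculation of LR, and Appendix \ref{B} verifies the list.

We use the following notation. The sample has $T$ low-frequency periods, and $m$ is the frequency ratio. High-frequency time is indexed by $s\in\mathbb{Z}$, and period $t$ consists of the times $tm,tm-1,\ldots,tm-m+1$. The vectors $\bx_t$ and $\bv_t$ list, in this order, the high-frequency regressor $x_s$ and error $v_s$ over period $t$. A weight vector has $m$ nonnegative entries with sum one. We write $\|\cdot\|_p$ for the $\ell^p$ norm of a vector and $\|\cdot\|$ for the $L^2$ norm of a random variable.

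\section{Validity of the Instrumental Variables for the DWH Test}\label{main}

The model is
\begin{equation}\label{model}
y_t=\beta_0+\beta_1\bpi'\bx_t+u_t,
\end{equation}
and the hypotheses are $H_0:\bpi=\bpi_0$ and $H_a:\bpi=\bpi(\theta)$, where
\[
\pi_j(\theta)=\frac{(2-j/m)^{4\theta}}{\sum_{i=1}^m(2-i/m)^{4\theta}},\qquad j=1,\ldots,m.
\]
The weight vector $\bpi_0$ is either \emph{flat}, $(1/m,\ldots,1/m)'$, or \emph{end-of-period}, $(\pi_{0,1},\ldots,\pi_{0,n},0,\ldots,0)'$ with $n$ fixed positive entries. No parameter of the model varies with $m$.

Put $x_t^A=\bpi_0'\bx_t$. The time-averaging regression is
\begin{equation}\label{avg}
y_t=\beta_0^A+\beta_1^Ax_t^A+u_t^A.
\end{equation}
As in Appendix B of LR, its coefficients are those of the population projection of $y_t$ on $\bx_t^A=(1,x_t^A)'$. The instruments of LR are $z_{r,t}=\Upsilon_r'\bx_t$ for $r=1,2$, where $\Upsilon_1$ and $\Upsilon_2$ are the weight vectors with $j$-th entries proportional to $0.9^{j-1}$ and $m+1-j$.

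For an instrument vector $\bz_t$, let $\bZ$, $\bX^A$ and $\bu^A$ have rows $\bz_t'$, ${\bx_t^A}'$ and $u_t^A$, $t=1,\ldots,T$. The next two assumptions restate those of LR, with the same numbering. The first is the list of properties to be verified, and the second describes the data.

\begin{assump}\label{a1}
As $T\to\infty$ with $m$ fixed,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $T^{-1}{\bX^A}'\bX^A\xrightarrow{p}\bQ_{XX}=E(\bx_t^A{\bx_t^A}')$, which is positive definite;
\item $T^{-1/2}\{{\bX^A}'\bu^A-TE(\bx_t^Au_t^A)\}$ has a centered normal limit, and $E(\bx_t^Au_t^A)=\mathbf{0}$ under $H_0$;
\item $\operatorname{rank}\bZ\geq\operatorname{rank}\bX^A$, almost surely for all large $T$;
\item $T^{-1}\bZ'\bZ\xrightarrow{p}\bQ_{ZZ}=E(\bz_t\bz_t')$, which is positive definite;
\item $T^{-1}{\bX^A}'\bZ\xrightarrow{p}\bQ_{XZ}=E(\bx_t^A\bz_t')$, which has rank two;\footnote{LR also call $\bQ_{XZ}$ positive definite. Since it is not symmetric in general, we read this as full rank. In (c), the restriction to large $T$ is unavoidable when the regressor may be discrete.}
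\item $T^{-1}\bZ'\bu^A\xrightarrow{p}E(\bz_tu_t^A)=\mathbf{0}$;
\item $T^{-1/2}\bZ'\bu^A\xrightarrow{d}N(\mathbf{0},\bSigma_{Zu})$, with $\bSigma_{Zu}$ positive definite.
\end{enumerate}
\end{assump}

\begin{assump}\label{a2}
The data satisfy the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\{x_s\}$ and $\{v_s\}$ are stationary AR(1) processes with finite positive variances and coefficients $d,c\in(-1,1)$, respectively. A zero coefficient covers the i.i.d.\ case.
\item $\Cov(x_s,v_{s'})=0$ for all $s,s'$.
\item $E(v_s)=0$ and $u_t=\bpi(\theta)'\bv_t$.
\end{enumerate}
\end{assump}

Let $\mu$ and $\sigma^2$ be the mean and variance of $x_s$, so that $\bx_t$ has covariance matrix $\bPhi=(\sigma^2d^{|i-j|})_{i,j}$, with $0^0=1$. Define
\[
K=\frac{1+|d|}{1-|d|},\qquad \kappa=\frac{\|\bpi_0\|_\infty}{\|\bpi_0\|_2^2}.
\]
Neither depends on $m$. Indeed, $\kappa=1$ for flat weights, and appending zeros to end-of-period weights does not change $\kappa$.

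\begin{thm}\label{t1}
Let Assumption \ref{a2} hold, and let $z_t=\bw'\bx_t$ for any weight vector $\bw$. Then $E(z_tu_t^A)=0$ under $H_0$. Under $H_a$, for every $m$,
\[
|E(z_tu_t^A)|\leq\frac{16^{|\theta|}\,|\beta_1|\,\sigma^2K(1+\kappa K^2)}{m}.
\]
In particular, $E(z_{r,t}u_t^A)=O(m^{-1})$ for $r=1,2$.
\end{thm}

This is the claim that LR single out as the main result of their theorem. It is proved in Appendix \ref{A}.

\begin{remark}
The main text of LR also writes the error as $\tilde u_t=u_t+\beta_1(\bpi-\bpi_0)'\bx_t$, which can differ from $u_t^A$ under $H_a$. For flat weights, $E(z_t\tilde u_t)=\beta_1\bw'\bPhi(\bpi-\bpi_0)$ is again $O(m^{-1})$, by the first inequality in \eqref{ineq} below. For $\bpi_0=(1,0,\ldots,0)'$ and $d=0$, however, $E(z_{1,t}\tilde u_t)\to-0.1\beta_1\sigma^2$ under $H_a$. Their theorem must therefore be read with the projection error, which is the one used in their proof.
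\end{remark}

We turn to the rest of Assumption \ref{a1}. Define the innovations $\xi_s=(x_s-\mu)-d(x_{s-1}-\mu)$ and $\eta_s=v_s-cv_{s-1}$. The following conditions are not stated in LR. Section \ref{examples} shows that none of them can be dropped.

\begin{assump}\label{a3}
In addition to Assumption \ref{a2},
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the pairs $(\xi_s,\eta_s)$ are i.i.d.;
\item $E(\xi_s^2\eta_s^2)<\infty$, and under $H_a$ also $E(\xi_s^4)<\infty$;
\item $m\geq3$, or else $m=2$ and $c\neq-\pi_2(\theta)/\pi_1(\theta)$.
\end{enumerate}
\end{assump}

Note that $\xi_s$ and $\eta_s$ need not be independent of each other.

\begin{thm}\label{t2}
Let Assumptions \ref{a2} and \ref{a3} hold, and let $\bz_t$ be $(z_{1,t},z_{2,t})'$ or $(1,z_{1,t},z_{2,t})'$.
\begin{enumerate}[label=(\alph*)]
\item Under $H_0$, all of Assumption \ref{a1} holds, except possibly the rank condition on $\bQ_{XZ}$.
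\item Under $H_a$, Assumptions \ref{a1}(a)--(e) hold with the same exception. Assumptions \ref{a1}(f) and (g) hold once $\bz_tu_t^A$ is centered at its mean $\bdelta_m=O(m^{-1})$:
\[
T^{-1}\bZ'\bu^A-\bdelta_m\xrightarrow{p}\mathbf{0},\qquad
T^{-1/2}\bZ'\bu^A-T^{1/2}\bdelta_m\xrightarrow{d}N(\mathbf{0},\bSigma_{Zu}),
\]
with $\bSigma_{Zu}$ positive definite. For each $T$, both centering terms vanish as $m\to\infty$.
\item Put $q_r=\Upsilon_r'\bPhi\bpi_0$. Without the constant, $\bQ_{XZ}$ has rank two if and only if $\mu(q_1-q_2)\neq0$. With the constant, it has rank two if and only if $(q_1,q_2)\neq(0,0)$. The latter is true for all large $m$, and for every $m$ if $\bpi_0$ is flat or $d\geq0$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{B}. Theorems \ref{t1} and \ref{t2} together account for every clause of Theorem 2 of LR.

\section{Examples}\label{examples}

Each example below satisfies Assumption \ref{a2} and contradicts a clause of the theorem of LR as printed. None of them concerns the rate.

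\begin{example}[The constant instrument]
Let $\bz_t=(z_{1,t},z_{2,t})'$ and $\mu=0$, as in the simulations of LR. The first row of $\bQ_{XZ}$ is zero, so Assumption \ref{a1}(e) fails. A constant was probably intended, since equation (7) of LR treats the vector of ones as lying in the column space of $\bZ$.
\end{example}

\begin{example}[The joint distribution]
Let the $x_s$ be i.i.d.\ $N(0,1)$ and $v_s=\epsilon x_s$, where $\epsilon$ is a single independent fair sign. Each process is i.i.d., and the two are uncorrelated. Yet under $H_0$,
\[
T^{-1}\sum_{t=1}^Tz_{r,t}u_t^A\xrightarrow{p}\epsilon\,\Upsilon_r'\bpi(\theta)\neq0,
\]
so Assumption \ref{a1}(f) fails.
\end{example}

\begin{example}[The moments]
Let the innovation pairs be i.i.d., $c=d=\mu=0$, $m\geq2$, and $\bpi_0$ be flat. Then $u_t^A=u_t+\beta_1(\bpi-\bpi_0)'\bx_t$. The products $x_t^Au_t^A$ are i.i.d., so Assumption \ref{a1}(b) forces them to have finite variance, by the converse of the classical central limit theorem. Apart from square-integrable cross terms, $mx_t^Au_t^A$ is the sum of the independent variables
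\[
\pi_j(\theta)\xi_s\eta_s+\beta_1(\pi_j-1/m)\xi_s^2,\qquad s=tm+1-j,\quad j=1,\ldots,m,
\]
and each of these must then be square integrable. Now take $E(\xi_s^4)=\infty$. If $\eta_s=\pm\xi_s$ with independent fair signs, Assumption \ref{a1}(b) fails under $H_0$. If $\eta_s$ is independent of $\xi_s$ and $\beta_1\theta\neq0$, it fails under $H_a$.
\end{example}

\begin{example}[Small frequency ratios]
For $m=1$ the two instruments coincide, so Assumption \ref{a1}(d) fails. For $m=2$, take $\theta>0$, $\bpi=\bpi_0=\bpi(\theta)$, $c=-\pi_2(\theta)/\pi_1(\theta)$ and $d=\mu=0$. Let $(\xi_s,\eta_s)$ be i.i.d.\ uniform on the four points $(\pm1,0)$, $(0,\pm1)$. Then $\xi_{2t}$ is a combination of the instruments, and $\xi_{2t}u_t^A=\pi_1(\theta)\xi_{2t}\eta_{2t}=0$. Hence $\bSigma_{Zu}$ is singular.
\end{example}

\begin{remark}
The order in Theorem \ref{t1} is exact. For flat weights and $d=0$, identity \eqref{identity} below and dominated convergence give, under $H_a$,
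\[
mE(z_{1,t}u_t^A)=\beta_1\sigma^2\{m\Upsilon_1'\bpi(\theta)-1\}\longrightarrow
\beta_1\sigma^2\left(\frac{16^{\theta}}{\int_1^2x^{4\theta}\,dx}-1\right),
\]
which is nonzero if $\beta_1\theta\neq0$. Here $\Cov(z_{1,t},x_t^A)=\sigma^2/m$ has the same order. The rate alone therefore does not imply that an instrumental variable estimator is consistent under $H_a$, and we make no such claim.
\end{remark}

\section{Conclusion}

We gave a short proof that the instruments of LR have covariance $O(m^{-1})$ with the time-averaging error, and we corrected and verified the accompanying regularity conditions. The proof shows that the rate comes from the smallness of the MIDAS weights. It extends at once to any alternative with $\|\bpi\|_\infty=O(m^{-1})$, and to any stationary regressor with absolutely summable autocovariances and a spectral density bounded away from zero.

The shape of the instrument weights plays no role. In particular, the same bound holds for the individual high-frequency lags suggested by \citet{AGK}. An explanation of the power gains in the simulations of LR would thus need a finer quantity than this covariance.

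\begin{appendices}

\section{Covariance of the Instruments and the Error}\label{A}

\begin{proof}[Proof of Theorem \ref{t1}]
For all $\ba,\bp\in\mathbb{R}^m$,
\begin{equation}\label{ineq}
|\ba'\bPhi\bp|\leq\sigma^2K\|\ba\|_1\|\bp\|_\infty
\qquad\text{and}\qquad
\ba'\bPhi\ba\geq\sigma^2K^{-1}\|\ba\|_2^2.
\end{equation}
The first holds because each row of $\bPhi$ has absolute sum at most $\sigma^2\sum_{h\in\mathbb{Z}}|d|^{|h|}=\sigma^2K$. The second follows from Parseval's identity, because $\sum_{h\in\mathbb{Z}}d^{|h|}e^{ih\omega}=(1-d^2)/|1-de^{i\omega}|^2\geq K^{-1}$.

Let $R$ send a random variable to its residual after projection on $1$ and $x_t^A$. Then $u_t^A=Ry_t$, while $Rz_t$ is $z_t-bx_t^A$ minus its mean, with $b=\bw'\bPhi\bpi_0/\bpi_0'\bPhi\bpi_0$. Since $R$ is self-adjoint and $u_t$ is uncorrelated with $\bx_t$,
\begin{equation}\label{identity}
E(z_tu_t^A)=E(y_t\,Rz_t)=\beta_1(\bw-b\bpi_0)'\bPhi\bpi.
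\end{equation}
If $\bpi=\bpi_0$, this is zero by the definition of $b$. In general, \eqref{ineq} gives $|b|\leq\kappa K^2$, so $\|\bw-b\bpi_0\|_1\leq1+\kappa K^2$, and \eqref{ineq} again gives
\[
|E(z_tu_t^A)|\leq|\beta_1|\,\sigma^2K(1+\kappa K^2)\,\|\bpi\|_\infty.
\]
The entries of $\bpi(\theta)$ sum to one and lie within a factor $16^{|\theta|}$ of each other. Hence $\|\bpi(\theta)\|_\infty\leq16^{|\theta|}/m$.
\end{proof}

LR reach a formula equivalent to \eqref{identity} by matrix inversion. The inequalities in \eqref{ineq} are classical; see \citet[Section 4.2]{Gray} for eigenvalue bounds of the second kind.

\section{Verification of the Regularity Conditions}\label{B}

Here $m$ is fixed. Let $\mathcal{F}_k$ be generated by the innovations of all periods up to $k$, and let $P_k=E(\cdot\mid\mathcal{F}_k)-E(\cdot\mid\mathcal{F}_{k-1})$, an orthogonal projection in $L^2$. We use the ergodic theorem and the following case of the central limit theorem of \citet{Hannan}; see \citet[Section 3]{VW} for this formulation.

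\begin{quote}
Let $W_t$ be a fixed square-integrable function of the i.i.d.\ innovations of periods $t,t-1,\ldots$. If $\sum_{k\geq0}\|P_{-k}W_0\|<\infty$, then $T^{-1/2}\sum_{t=1}^T(W_t-EW_t)\xrightarrow{d}N(0,\|D_0\|^2)$, where $D_k=\sum_{t\geq k}P_kW_t$.
\end{quote}

\begin{proof}[Proof of Theorem \ref{t2}]
\emph{Sample moments.} We have $x_s=\mu+\sum_{k\geq0}d^k\xi_{s-k}$ and $v_s=\sum_{k\geq0}c^k\eta_{s-k}$. Thus $(\bx_t,\bv_t)$ is stationary and ergodic, and the sample moments in Assumptions \ref{a1}(a), (d), (e) and (f) converge almost surely to their expectations. By construction $E(\bx_t^Au_t^A)=\mathbf{0}$. By Theorem \ref{t1}, $E(\bz_tu_t^A)$ is zero under $H_0$ and $O(m^{-1})$ under $H_a$.

The vectors $\Upsilon_1$ and $\Upsilon_2$ are linearly independent, since the ratios of their last two entries are $0.9$ and $0.5$. As $\bPhi$ is positive definite by \eqref{ineq}, so are $\bQ_{XX}$ and $\bQ_{ZZ}$. This also gives Assumption \ref{a1}(c).

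\medskip
\emph{Normal limits.} By the Cram\'er-Wold device, it suffices to treat $W_t=h_tu_t^A$ with $h_t=\alpha+\ba'\bx_t$. We have
\[
u_t^A=u_t+(\beta_1\bpi-\beta_1^A\bpi_0)'(\bx_t-E\bx_t),
\]
and the second term vanishes under $H_0$. So $W_0$ is a series in the monomials $\eta_j$ and $\xi_i\eta_j$, joined under $H_a$ by $\xi_j$ and $\xi_i\xi_j$. These are bounded in $L^2$ by Assumptions \ref{a3}(a) and (b). For some $\rho\in(0,1)$, the linear ones have coefficients $O(\rho^{|j|})$ and the quadratic ones $O(\rho^{|i|+|j|})$. The projection $P_{-k}$ annihilates every monomial with no index in period $-k$. Hence $\|P_{-k}W_0\|=O(\rho^{km})$, and Hannan's theorem applies.

\medskip
\emph{Positive definiteness of $\bSigma_{Zu}$.} A nontrivial combination of the instruments has $(\alpha,\ba)\neq\mathbf{0}$. Suppose that its limiting variance is zero, so that every $D_k=0$. Let $g$ be $\eta_{s'}$, or $\xi_s\eta_{s'}$ with $s\neq s'$. Then $g=P_kg$, where period $k$ contains the latest index of $g$. Therefore
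\begin{equation}\label{orth}
\sum_{t\in\mathbb{Z}}E(W_tg)=E(D_kg)=0.
\end{equation}
If $\ba=\mathbf{0}$, take $g=\eta_{s'}$ and sum over $s'$ in one period. This gives $\alpha E(\eta_0^2)/(1-c)=0$, a contradiction.

If $\ba\neq\mathbf{0}$, then $h_t$ is not constant, so we can fix $s$ such that the absolutely summable sequence $\lambda_t=E(h_t\xi_s)$ is not identically zero. Take $g=\xi_s\eta_{s'}$ with $s'\neq s$. A monomial of $W_t$ contributes to $E(W_tg)$ only if it contains both indices $s$ and $s'$. Since $E(\xi_{s'}\eta_{s'})=0$ by Assumption \ref{a2}(b), it must be $g$ itself. Thus $E(W_tg)=\lambda_tE(u_t\eta_{s'})$. By \eqref{orth}, $U=\sum_t\lambda_tu_t$ is orthogonal to every $\eta_{s'}$ with $s'\neq s$. Being a series in the $\eta$'s, it is a multiple of $\eta_s=v_s-cv_{s-1}$.

The coefficients of an absolutely summable series in the $v$'s are unique, by the second inequality in \eqref{ineq} for $\{v_s\}$ and a passage to the limit. But each nonzero $\lambda_t$ gives $U$ the $m$ nonzero coefficients $\lambda_t\pi_j(\theta)$. Hence $m=2$ and $\bpi(\theta)$ is proportional to $(1,-c)'$, which Assumption \ref{a3}(c) excludes. This proves parts (a) and (b).

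\medskip
\emph{Rank of $\bQ_{XZ}$.} Subtracting $\mu$ times the first row from the second turns $\bQ_{XZ}$, without and with the constant, into
\[
\begin{pmatrix}\mu&\mu\\ q_1&q_2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&\mu&\mu\\ 0&q_1&q_2\end{pmatrix}.
\]
This proves the two criteria. If $d\geq0$, then clearly $q_2>0$. If $\bpi_0$ is flat, reversing the order of the coordinates preserves $\bPhi$ and $\bpi_0$ and sends $\Upsilon_2$ to $2\bpi_0-\Upsilon_2$, so $q_2=\bpi_0'\bPhi\bpi_0>0$.

For end-of-period weights, put $\gamma_j=\sum_{k=1}^n\pi_{0,k}d^{|k-j|}$, $A=\sum_{j\geq1}\gamma_j$ and $B=\sum_{j\geq1}j\gamma_j$. Then $q_2$ is a positive multiple of
\[
\sum_{j=1}^m(m+1-j)\gamma_j=(m+1)A-B+o(1),\qquad m\to\infty,
\]
so it suffices to show that $(A,B)\neq(0,0)$. Let $\tau=d/(1-d)>-1/2$. Since $\sum_{j\leq0}(j+\tau)d^{-j}=0$,
\[
B+\tau A=\sum_{k=1}^n\pi_{0,k}\sum_{j\in\mathbb{Z}}(j+\tau)d^{|k-j|}
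=\frac{1+d}{1-d}\sum_{k=1}^n\pi_{0,k}(k+\tau)>0.\qedhere
\]
\end{proof}

\end{appendices}

\end{document}
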